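\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{fact}{Theorem}[section]

\newcommand{\Nats}{\mathbb{N}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\OO}{\Ob^\omega}
\newcommand{\PM}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\E}{E}

\begin{document}

\title{Learnable classes of incomplete models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An incomplete model is a convex set of probability measures on sequences. Kosoy showed that any countable class of such models can be learned: one forecaster converges to every model in the class that the environment satisfies. We ask which other classes can be learned. Call a class \emph{stably learnable} if it can be learned together with any one additional probability measure. For finite observation sets, we prove that an analytic class is stably learnable if and only if every prior on it is consistent \emph{almost everywhere} with respect to itself. In that case a single prior, on the closure of the class, is consistent \emph{everywhere}. This holds for almost sure convergence with arbitrary finite forecasting horizons, and for every growth rate of the cumulative squared error. For ordinary probabilistic models stability is automatic, so we obtain a characterization of learnability itself, and a proof that whatever can be forecast can be forecast by a Bayesian. Three counterexamples show that the result is sharp. Passing to the closure is necessary, which answers a question of Ryabko. Some stably learnable classes cannot be reduced to any countable class. Without stability, learnability is $\mathbf{\Sigma}^1_2$-complete, so it has no characterization of this kind.
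\end{abstract}

\textbf{keywords:} sequence prediction, merging of opinions, Bayesian consistency, Knightian uncertainty, descriptive set theory

\section{Introduction}

A theory of learning should say which hypothesis classes can be learned. When the task is to forecast a sequence from its own past, and the class is uncountable, success can be understood in two ways:

\begin{itemize}
\item In the \emph{Bayesian} sense, a prior on the class is given, and its forecasts must converge under almost every hypothesis.
\item In the \emph{frequentist} sense, one forecaster must converge under every hypothesis.
\end{itemize}

The first is usually much easier to check, since the forecaster is given and martingale arguments apply. For other statistical tasks it does not imply the second, even when it holds for all priors. For example, any Bayesian is almost sure to find out whether the bias of a coin is rational \cite{Doob}, but no procedure finds this out for every bias \cite{Cover,DP}. We show that in forecasting there is no such gap.

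We work with the \emph{incomplete models} of Kosoy \cite{Kosoy}, which constrain some features of the environment and leave the others open. She proved that every countable class of them is learnable, in analogy with the Blackwell--Dubins theorem \cite{BD}. Appel and Kosoy \cite{AK} gave quantitative bounds in terms of covering numbers, and Kusum \cite{Kusum} treated interval constraints using reflective oracles. These are sufficient conditions, and they rest on countability or on countable approximation.

More is known for \emph{complete} models, i.e., single probability measures. Noguchi \cite{Noguchi} showed that a class is learnable in the sense of weak merging \cite{KL} exactly when it is asymptotically generated by countably many rules for grouping histories. Wu and Santhanam \cite{WS} related prediction with finitely many errors to countable decompositions of the class. Jackson, Kalai and Smorodinsky \cite{JKS} studied the Bayesian notion for a fixed prior. Ryabko \cite{Ryabko,RyabkoBook} proved that, for total variation and for expected time-averaged relative entropy, a learnable class is always learned by a prior on that class. He asked whether this is true for other criteria, such as almost sure convergence without time averaging.

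Incomplete models bring a new difficulty: a class can be learnable by accident. Consider all the models ``the bits at the positions in $A$ are $1$,'' where $A\subseteq\Nats$ is arbitrary. Always forecasting $1$ satisfies them all, although nothing is learned from the data. Once the fair coin is added to the class, no forecaster succeeds. We therefore call a class \emph{stably learnable} if it remains learnable after any one complete model is added.

Our main result is that an analytic class is stably learnable if and only if it is learnable in the Bayesian sense under every prior. The forecaster can then be taken to be Bayesian, with a prior on the closure of the class. The same equivalence determines which rates of learning are attainable. For complete models stability is automatic, and to our knowledge both conclusions are new even in that case. We also show that the closure cannot be dropped, that stability cannot be dropped, and that the theorem cannot be obtained by reduction to countable classes. Unlike \cite{Kosoy}, we assume that the observation sets are finite. We make no claims about computability.

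The proof passes through a finitary condition: the class is a countable union of pieces, on each of which all finitely supported priors obey a common mistake bound. Given such a decomposition, a fixed point argument produces one prior that works for every hypothesis. This step is modeled on Levin's neutral measure \cite{Levin} and uses Nash's map \cite{Nash}. If there is no such decomposition, we pass to a kernel on which it fails in every neighborhood, as in Solecki \cite{Solecki}. We then show that a generic prior on the kernel is inconsistent, in the spirit of Freedman \cite{Freedman}.

Section~\ref{sec:results} gives the definitions and states the results. Appendix~\ref{sec:compare} compares the mistakes of different Bayesians. Appendix~\ref{sec:prior} constructs the prior, and Appendix~\ref{sec:main} finishes the proof of the main theorem. Appendix~\ref{sec:counter} contains the three counterexamples. Appendix~\ref{sec:facts} states the standard facts we use, and Appendix~\ref{sec:examples} verifies the examples.

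\section{Results}
\label{sec:results}

Let $\Nats=\{0,1,\ldots\}$, and let $\{\Ob_n\}_{n\in\Nats}$ be non-empty finite sets. Put $\Ob^n:=\prod_{m<n}\Ob_m$ and $\OO:=\prod_m\Ob_m$. A \emph{history} is an element $y$ of some $\Ob^n$, and $y\OO$ is the set of its infinite extensions. The first $n$ terms of $x\in\OO$ are denoted $x_{:n}$. For a Polish space $X$, $\PM(X)$ is the space of Borel probability measures with the weak topology. For $\mu\in\PM(\OO)$ we write $\mu(y):=\mu(y\OO)$ and, when this is positive, $\mu_y:=\mu(\cdot\mid y\OO)$.

\begin{definition}
An \emph{incomplete model} $M$ assigns to each history $y$ a non-empty closed convex set $M(y)\subseteq\PM(y\OO)$. A measure $\mu$ \emph{satisfies} $M$ if $\mu_y\in M(y)$ whenever $\mu(y)>0$. The pair $\theta=(M,\mu)$ is then an \emph{instance} of $M$, with \emph{environment} $\mu$. A \emph{class} is a set $\Theta$ of instances.
\end{definition}

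The measures satisfying $M$ form a closed convex set. In \cite{Kosoy}, a model is a convex set of measures, and the sets $M(y)$ are its ``regular upper bounds.'' The members of that convex set give instances in our sense. With the Hausdorff topology on each $M(y)$, the instances form a compact metrizable space $\I$. A class is \emph{analytic} if it is a continuous image of a Polish space. This includes every class with a Borel parametrization.

\begin{example}
A measure $\mu$ defines the \emph{complete} model $M^\mu$, where $M^\mu(y)=\{\mu_y\}$ if $\mu(y)>0$ and $M^\mu(y)=\PM(y\OO)$ otherwise. We identify $\mu$ with the instance $(M^\mu,\mu)$. This identification is Borel, so an analytic set of measures is an analytic class.
\end{example}

A \emph{forecaster} $F$ assigns to each history $y$ a measure $F(y)\in\PM(y\OO)$. To measure its errors, fix for each $n$ a non-empty equicontinuous family $\T_n$ of \emph{tests} $f:\OO\to[0,1]$, and put
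\[
d_n(p,q):=\sup_{f\in\T_n}\left|\E_p[f]-\E_q[f]\right|,\qquad
e_n(F,M,x):=\min_{q\in M(x_{:n})}d_n(F(x_{:n}),q).
\]

\begin{example}
Suitably normalized Lipschitz functions give the Kantorovich--Rubinstein distances of \cite{Kosoy}, for any sequence of metrics on $\OO$. The functions of $x_n,\ldots,x_{n+h(n)}$ give total variation over a horizon $h(n)$, which may grow arbitrarily fast. The functions of $x_n$ alone will be called the \emph{next-observation tests}.
\end{example}

We consider two kinds of \emph{criteria} for success.
\begin{itemize}
\item The \emph{pointwise} criterion is $e_n\to0$. Here the tests are arbitrary.
\item Given positive numbers $r_n\to\infty$, the \emph{rate $r$} criterion is $\sum_{t\le n}e_t^2=o(r_n)$. Here we use the next-observation tests. For $r_n=n+1$ we speak of learning \emph{on average}.
\end{itemize}
From now on, one criterion is fixed unless stated otherwise.

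\begin{definition}
A forecaster $F$ \emph{learns} $\Theta$ if, for every $(M,\mu)\in\Theta$, the errors $e_n(F,M,x)$ meet the criterion for $\mu$-almost every $x$. The class is \emph{learnable} if some forecaster learns it. It is \emph{stably learnable} if $\Theta\cup\{\nu\}$ is learnable for every $\nu\in\PM(\OO)$.
\end{definition}

A measure $P$ acts as the forecaster $y\mapsto P_y$. When we say that $P$ learns $\Theta$, we also require $P(y)>0$ for every history that has positive probability in some environment of $\Theta$.

\begin{definition}
A \emph{prior} on $\Theta$ is a measure $\Pi\in\PM(\I)$ concentrated on $\Theta$. Its \emph{mixture} is $P^\Pi:=\int\mu\,d\Pi$. Let $\PP^\Pi$ be the joint law of $(M,\mu)\sim\Pi$ and $x\sim\mu$. The prior is \emph{consistent} if the errors $e_n(P^\Pi,M,x)$ meet the criterion $\PP^\Pi$-almost surely.
\end{definition}

We also need a way to count mistakes. Each criterion has the form $E_i(e)\to0$, where $E_i$ is a monotone seminorm depending on finitely many terms. For rate $r$, take $E_i(a):=(r_i^{-1}\sum_{t\le i}a_t^2)^{1/2}$. For the pointwise criterion, choose $0=T_0<T_1<\cdots$ such that, for $n<T_{i+1}$, each test in $\T_n$ varies by at most $2^{-i}$ on each cylinder of length $T_{i+2}$. Equicontinuity makes this possible. Then take $E_i(a):=\max\{|a_n|: T_i\le n<T_{i+1}\}$. In both cases, put
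\[
N_\eps(a):=\#\{i: E_i(a)>\eps\}.
\]
For the pointwise criterion with next-observation tests we can take $T_i=i$, and $N_\eps(e)$ is simply the number of errors larger than $\eps$.

\begin{definition}
A class $U$ is \emph{$\eps$-tame} if there is $K\in\Nats$ such that every finitely supported prior $\Pi$ on $U$ satisfies
\[
\PP^\Pi\left[N_\eps\left(e(P^\Pi,M,x)\right)>K\right]\le\eps.
\]
\end{definition}

Our main theorem is the following.

\begin{theorem}
\label{thm:main}
For a non-empty analytic class $\Theta$, the following are equivalent.
\begin{enumerate}[i.]
\item $\Theta$ is stably learnable.
\item Every prior on $\Theta$ is consistent.
\item For every $\eps\in(0,1)$, $\Theta$ is a countable union of $\eps$-tame classes.
\end{enumerate}
When they hold, $\Theta$ is learned by the mixture of a single probability measure on the closure of its set of environments.
\end{theorem}

That is, one may verify convergence for one prior at a time, discarding a null set of hypotheses each time. The theorem then supplies a forecaster with no exceptional hypotheses. Conversely, every failure of stable learnability, at any rate, is witnessed by a single prior.\footnote{Some regularity assumption is needed. Take an uncountable set of sequences that carries no non-atomic measure, and regard them as deterministic models. Every prior on it is consistent. However, with next-observation tests a forecaster learns only countably many deterministic sequences pointwise.}

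\begin{corollary}
\label{crl:union}
A countable union of stably learnable analytic classes is stably learnable. An analytic class is stably learnable if and only if all its compact subclasses are.
\end{corollary}

\begin{corollary}
\label{crl:complete}
Let $C\subseteq\PM(\OO)$ be a non-empty class of complete models.
\begin{enumerate}[a.]
\item If $C$ is learnable, then it is stably learnable, and it is learned by the mixture of a prior on its closure. No measurability of $C$ is required.
\item If $C$ is analytic, then it is learnable if and only if every prior on it is consistent.
\end{enumerate}
\end{corollary}

The next examples show how the conditions are checked. The claims in the last three are verified in Appendix~\ref{sec:examples}.

\begin{example}
\label{exm:countable}
The instances of one model form an $\eps$-tame class with $K=0$, because a mixture of measures satisfying $M$ satisfies $M$. So any countable collection of models is stably learnable. For finite observation sets, this contains the main theorem of \cite{Kosoy}.
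\end{example}

\begin{example}
\label{exm:information}
Suppose that under each prior on an analytic class, the mutual information between $M$ and $x_{:n}$ is $O(n^\alpha)$, where $\alpha\ge0$. The constant may depend on the prior. Then the class is stably learnable at rate $(n+1)^\beta$ for every $\beta>\alpha$.
\end{example}

\begin{example}
\label{exm:ergodic}
Every prior on the stationary ergodic processes over a finite alphabet is consistent on average. Corollary~\ref{crl:complete} therefore recovers the existence of a universal forecaster for them \cite{Bailey,Ornstein}.
\end{example}

\begin{example}
\label{exm:bits}
Let $\Ob_n=\{0,1\}$, with next-observation tests. For $z\in\{0,1\}^\Nats$, let $M^{[z]}$ assert that $x_n=1$ whenever $z_n=1$, and nothing else. For an analytic set $Z$, consider all instances of the models $M^{[z]}$ with $z\in Z$. This class is stably learnable pointwise if and only if $Z$ is countable. It is stably learnable on average if and only if $Z$ has packing dimension zero.
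\end{example}

The remaining three theorems show that Theorem~\ref{thm:main} is sharp. They use the pointwise criterion with next-observation tests, which for complete models is weak merging. The first says that the closure is necessary.

\begin{theorem}
\label{thm:noprior}
There is a learnable Borel class $C$ of full-support measures over a three-letter alphabet such that no prior on $C$ has a mixture that learns $C$.
\end{theorem}

Thus, for weak merging, the answer to Ryabko's question is negative for priors on the class, and positive, by Corollary~\ref{crl:complete}, for priors on its closure.

In view of Noguchi's characterization, one might expect every stably learnable class to be learnable by applying the theorem of \cite{Kosoy} to well-chosen auxiliary models. This is false.

\begin{theorem}
\label{thm:irreducible}
There is a compact, stably learnable class $\Theta$ over a three-letter alphabet with the following property. For every countable collection of incomplete models, some forecaster learns all their instances but does not learn $\Theta$.
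\end{theorem}

Finally, we consider learnability without stability. Recall that a set is $\mathbf{\Sigma}^1_2$ if it is a projection of a coanalytic set.

\begin{theorem}
\label{thm:wild}
Let $\Ob_n=\{0,1\}^{n+1}$. For every $\mathbf{\Sigma}^1_2$ set $A\subseteq\{0,1\}^\Nats$ there is an analytic set $\Xi\subseteq\{0,1\}^\Nats\times\I$ whose section $\Xi_a$ is learnable if and only if $a\in A$.
\end{theorem}

For any analytic $\Xi$, the definition of learnability is already a $\mathbf{\Sigma}^1_2$ condition on $a$, so in this sense it cannot be simplified. In contrast, Theorem~\ref{thm:main} and Theorem~\ref{fct:dst}.iv show that the set of $a$ for which $\Xi_a$ is stably learnable is always coanalytic. Some $\mathbf{\Sigma}^1_2$ sets are not coanalytic. Hence no condition of the form ``every prior has a given Borel property'' characterizes learnability for incomplete models.

\appendix

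\section{Appendix: Comparing Bayesian Forecasters}
\label{sec:compare}

We begin with a form of merging of opinions that is uniform over the two measures. The time at which they merge cannot be bounded, but the number of disagreements can.

\begin{lemma}
\label{lmm:merging}
For all $w\in(0,1]$ and $\gamma\in(0,1)$ there is $K(w,\gamma)\in\Nats$ with the following property. If $P,Q\in\PM(\OO)$ and $P\ge wQ$, then $\delta_n(x):=d_n(P_{x_{:n}},Q_{x_{:n}})$ satisfies
\[
Q\left[N_\gamma(\delta)>K(w,\gamma)\right]\le\gamma.
\]
In particular, $\delta$ meets the criterion $Q$-almost surely.
\end{lemma}

\begin{proof}
Let $k_n(x)$ be the relative entropy of the law of $x_n$ under $Q_{x_{:n}}$ with respect to its law under $P_{x_{:n}}$. By the chain rule,
\begin{equation}
\label{eqn:chain}
\E_Q\Big[\sum_n k_n\Big]\le\ln(1/w).
\end{equation}

For rate $r$, Pinsker's inequality gives $2\delta_n^2\le k_n$. So with probability at least $1-\gamma$ we have $\sum_n\delta_n^2\le\gamma^{-1}\ln(1/w)$. In that case $E_i(\delta)>\gamma$ requires $r_i<\gamma^{-3}\ln(1/w)$, which holds for only finitely many $i$.

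For the pointwise criterion, let $T_i\le n<T_{i+1}$. Each test in $\T_n$ is within $2^{-i-1}$ of a $[0,1]$-valued function of $x_{:T_{i+2}}$. Pinsker's inequality and the chain rule give
\[
\delta_n\le2^{-i}+\Big(\tfrac12\E_Q\Big[\sum_{n\le t<T_{i+2}}k_t\ \Big|\ x_{:n}\Big]\Big)^{1/2}.
\]
Suppose $2^{-i}\le\gamma/2$. Splitting the event $E_i(\delta)>\gamma$ according to the first $n\in[T_i,T_{i+1})$ with $\delta_n>\gamma$, we get
\[
\frac{\gamma^2}{2}\,Q[E_i(\delta)>\gamma]\le\E_Q\Big[\sum_{T_i\le t<T_{i+2}}k_t\Big].
\]
Each $t$ appears on the right for at most two values of $i$. By \eqref{eqn:chain},
\[
\E_Q[N_\gamma(\delta)]\le\log_2(4/\gamma)+4\gamma^{-2}\ln(1/w),
\]
and Markov's inequality gives $K(w,\gamma)$.

In both cases $Q[\limsup_iE_i(\delta)>\gamma]\le\gamma$ for every $\gamma$, which proves the last claim.
\end{proof}

For bookkeeping, set $e_n(P,M,x):=0$ when $P(x_{:n})=0$. For $\theta=(M,\mu)$ and a prior $\Pi$, define
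\[
\ell_{\eps,K}(P,\theta):=\mu\left[N_\eps(e(P,M,x))>K\right],\qquad
\ell_{\eps,K}(P,\Pi):=\int\ell_{\eps,K}(P,\theta)\,\Pi(d\theta).
\]
The inequality defining tameness is $\ell_{\eps,K}(P^\Pi,\Pi)\le\eps$.

\begin{lemma}
\label{lmm:compare}
Suppose $P\ge wP^\Pi$, and let $K':=K(w,\gamma)$. Then
\begin{align}
\ell_{\eps+\gamma,K+K'}(P,\Pi)&\le\ell_{\eps,K}(P^\Pi,\Pi)+\gamma,\label{eqn:up}\\
\ell_{\eps+\gamma,K+K'}(P^\Pi,\Pi)&\le\ell_{\eps,K}(P,\Pi)+\gamma.\label{eqn:down}
\end{align}
\end{lemma}

\begin{proof}
Under $\PP^\Pi$ the sequence $x$ has law $Q:=P^\Pi$, so almost surely both forecasts are always defined. Their error sequences differ termwise by at most $\delta$. If $e$ and $e'$ are these sequences in either order, then $E_i(e')\le E_i(e)+E_i(\delta)$. Hence $N_{\eps+\gamma}(e')\le N_\eps(e)+N_\gamma(\delta)$, and Lemma~\ref{lmm:merging} applies.
\end{proof}

Both directions will be used. Inequality \eqref{eqn:up} says that adding hypotheses to a prior does bounded harm, and \eqref{eqn:down} says that it gives bounded help.

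\begin{lemma}
\label{lmm:lsc}
The function $\ell_{\eps,K}(P,\theta)$ is jointly lower semicontinuous. So is the function $\Pi\mapsto\ell_{\eps,K}(P^\Pi,\Pi)$ on $\PM(\I)$.
\end{lemma}

\begin{proof}
By the Arzel\`a--Ascoli theorem $\T_n$ is totally bounded, so $d_n$ is continuous. Conditioning on a cylinder is continuous where that cylinder has positive probability. Therefore $e_n(P,M,x)$ is continuous on the open set where $P(x_{:n})>0$. It is non-negative and vanishes elsewhere, so it is lower semicontinuous. It follows that
\[
G:=\{(P,M,x): N_\eps(e(P,M,x))>K\}
\]
is open. Now $\ell_{\eps,K}(P,\theta)$ is the measure of $G$ under the product of the point mass at $(P,M)$ with $\mu$. The first claim follows from the portmanteau theorem. The second follows from the first in the same way, since $\Pi\mapsto P^\Pi$ is continuous.
\end{proof}

\section{Appendix: Construction of the Prior}
\label{sec:prior}

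Tameness says that each prior does well on average over itself. The following proposition finds one prior that does well on every instance. The idea is to move weight toward the instances on which the prior does badly, and to take a fixed point.

\begin{proposition}
\label{prp:prior}
Let $\Theta$ be any non-empty class satisfying condition iii of Theorem~\ref{thm:main}. Then $\Theta$ is learned by the mixture of a probability measure on the closure of its set of environments.
\end{proposition}

\begin{proof}
Choose non-empty classes $U_1,U_2,\ldots\subseteq\Theta$, where $U_j$ is $\eps_j$-tame with constant $K_j$, so that each $\theta\in\Theta$ belongs to classes $U_j$ with arbitrarily small $\eps_j$. Put
\[
\ell_j:=\ell_{2\eps_j,\;K_j+K(2^{-j-1},\eps_j)}.
\]
By \eqref{eqn:up}, every finitely supported prior $\Pi$ on $U_j$ satisfies
\begin{equation}
\label{eqn:diagonal}
P\ge2^{-j-1}P^\Pi\quad\Longrightarrow\quad\ell_j(P,\Pi)\le2\eps_j.
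\end{equation}

Let $\mathcal{C}$ be the set of mixtures of probability measures on the closure of the environments of $\Theta$. It is compact and convex. There are countably many histories, so some $P^0\in\mathcal{C}$ gives positive probability to every history that is possible in some environment of $\Theta$. Let $\mathcal{C}':=\frac12P^0+\frac12\mathcal{C}\subseteq\mathcal{C}$. We claim that some $P\in\mathcal{C}'$ satisfies
\begin{equation}
\label{eqn:goal}
\ell_j(P,\theta)\le2\eps_j\qquad\text{for all }j\text{ and all }\theta\in U_j.
\end{equation}

By Lemma~\ref{lmm:lsc}, $\ell_j(\cdot,\theta)$ is the supremum of the continuous functions $g$ on $\mathcal{C}'$ that lie below it. So \eqref{eqn:goal} is a family of closed constraints $g(P)\le2\eps_j$, and by compactness it suffices to satisfy finitely many of them. Taking maxima and adding trivial constraints, we may assume the following form. There are non-empty finite sets $V_j\subseteq U_j$ for $1\le j\le J$, and one continuous function $g_{j\theta}\le\ell_j(\cdot,\theta)$ for each $\theta\in V_j$.

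For $\vec\Pi=(\Pi_1,\ldots,\Pi_J)\in\prod_j\PM(V_j)$, define
\[
P(\vec\Pi):=\left(\tfrac12+2^{-J-1}\right)P^0+\sum_{j=1}^J2^{-j-1}P^{\Pi_j}\in\mathcal{C}',\qquad
u_{j\theta}:=\max\left(g_{j\theta}(P(\vec\Pi))-2\eps_j,\,0\right),
\]
and $u_j:=\sum_{\theta\in V_j}u_{j\theta}$. The map that replaces each $\Pi_j(\theta)$ by
\[
\frac{\Pi_j(\theta)+u_{j\theta}}{1+u_j}
\]
is continuous, so it has a fixed point by Brouwer's theorem. At this point $u_{j\theta}=u_j\Pi_j(\theta)$. If $u_j>0$, then $g_{j\theta}(P(\vec\Pi))>2\eps_j$ for every $\theta$ in the support of $\Pi_j$, which contradicts \eqref{eqn:diagonal}. So all the $u_{j\theta}$ vanish, and $P(\vec\Pi)$ satisfies the chosen constraints. This proves the claim.

Let $P$ satisfy \eqref{eqn:goal}, and let $(M,\mu)\in\Theta$. Since $P\ge\frac12P^0$, its forecasts are defined on all histories possible under $\mu$. By \eqref{eqn:goal},
\[
\mu\Big[\limsup_iE_i(e(P,M,x))>2\eps\Big]\le2\eps
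\]
for arbitrarily small $\eps$. Hence $P$ learns $\Theta$.
\end{proof}

\section{Appendix: Proof of the Characterization}
\label{sec:main}

The remaining step is to turn the failure of condition iii into one inconsistent prior.

\begin{proposition}
\label{prp:generic}
Let $\eps\in(0,1)$. If an analytic class $\Theta$ is not a countable union of $\eps$-tame classes, then some prior on $\Theta$ is inconsistent.
\end{proposition}

\begin{proof}
Write $\Theta=\varphi(X)$, with $X$ Polish and $\varphi$ continuous. Call an open set $W\subseteq X$ \emph{small} if $\varphi(W)$ is a countable union of $\eps$-tame classes. Since $X$ is second countable, the union $V$ of all small sets is small. Hence $Y:=X\setminus V$ is closed and non-empty.

If an open set $W$ meets $Y$, then $\varphi(W\cap Y)$ is not $\eps$-tame. Otherwise $\varphi(W)\subseteq\varphi(W\cap Y)\cup\varphi(V)$ would make $W$ small, since subclasses of tame classes are tame.

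We regard elements of $\PM(Y)$ as priors on $\Theta$ by pushing them forward along $\varphi$. This operation is continuous. By Lemma~\ref{lmm:lsc}, the sets
\[
G_K:=\{\Pi\in\PM(Y):\ell_{\eps/2,K}(P^\Pi,\Pi)>\eps/2\}
\]
are open. We show that they are dense.

It suffices to approximate a finitely supported measure, with atoms $z_1,\ldots,z_m$ and positive weights $w_1,\ldots,w_m$. Let $K':=K(\min_aw_a,\eps/2)$, and let $W_a$ be an arbitrarily small open neighborhood of $z_a$. Since $\varphi(W_a\cap Y)$ is not $\eps$-tame, there is a finitely supported $\Pi_a$ on $W_a\cap Y$ with
\[
\ell_{\eps,K+K'}(P^{\Pi_a},\Pi_a)>\eps.
\]
Put $\Pi:=\sum_aw_a\Pi_a$. Then $P^\Pi\ge w_aP^{\Pi_a}$, so \eqref{eqn:down} gives $\ell_{\eps/2,K}(P^\Pi,\Pi_a)>\eps/2$ for each $a$. Averaging over $a$ shows that $\Pi\in G_K$. As the neighborhoods shrink, $\Pi$ converges to the given measure.

The space $\PM(Y)$ is Polish, so by the Baire category theorem there is $\Pi\in\bigcap_KG_K$. For this prior, $N_{\eps/2}(e(P^\Pi,M,x))=\infty$ with $\PP^\Pi$-probability at least $\eps/2$.
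\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume i, and let $\Pi$ be a prior on $\Theta$. Choose $F$ that learns $\Theta\cup\{P^\Pi\}$. We have
\[
e_n(P^\Pi,M,x)\le d_n\left(P^\Pi_{x_{:n}},F(x_{:n})\right)+e_n(F,M,x).
\]
Both sequences on the right meet the criterion $\PP^\Pi$-almost surely. For the first, this is because $x$ has law $P^\Pi$. For the second, it holds conditionally on each instance. This proves ii.

Proposition~\ref{prp:generic} shows that ii implies iii. If iii holds for $\Theta$, it holds for $\Theta\cup\{\nu\}$, since a single instance is tame. Proposition~\ref{prp:prior} then gives i, and also the final assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:union}]
Condition iii is preserved by countable unions, and stable learnability passes to subclasses. Suppose all compact subclasses of $\Theta$ are stably learnable. By inner regularity, any prior on $\Theta$ is concentrated on a countable union of them. This union is stably learnable, so the prior is consistent.
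\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:complete}]
Let $F$ learn $C$, and let $C^F\supseteq C$ be the set of all measures learned by $F$. This set is Borel. We show that every prior $\Pi$ on it is consistent. Then $C^F$ satisfies condition iii, and hence so do $C$ and $C\cup\{\nu\}$. Proposition~\ref{prp:prior} gives part a, and part b follows from part a and Theorem~\ref{thm:main}.

Work under $\PP^\Pi$. Write $F_n$, $P_n$ and $\mu_n$ for $F(x_{:n})$, $P^\Pi_{x_{:n}}$ and $\mu_{x_{:n}}$. Put $a_n:=d_n(F_n,\mu_n)$ and $b_n:=d_n(F_n,P_n)$. The sequence $a$ meets the criterion almost surely, and it suffices to show that $b$ does.

We have $P_n=\E[\mu_n\mid x_{:n}]$, so $b_n\le\E[a_n\mid x_{:n}]$. For the pointwise criterion, Theorem~\ref{fct:mart}.i finishes the proof.

For rate $r$, choose a test $f_n$, determined by $x_{:n}$, with $\E_{P_n}[f_n]-\E_{F_n}[f_n]=b_n$. Let $S_n:=\sum_{t\le n}b_t^2$. The sums
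\[
\sum_{t\le n}b_t\left(f_t(x)-\E_{P_t}[f_t]\right)\qquad\text{and}\qquad\sum_{t\le n}b_t\left(f_t(x)-\E_{\mu_t}[f_t]\right)
\]
are martingales, for the filtration of the observations and for that filtration enlarged by $\mu$, respectively. Each has predictable quadratic variation at most $S_n$. On the event $S_n\to\infty$, both are $o(S_n)$ by Theorem~\ref{fct:mart}.iv. Subtracting them, we find on this event
\[
S_n=o(S_n)+\sum_{t\le n}b_t\left(\E_{\mu_t}[f_t]-\E_{F_t}[f_t]\right)\le o(S_n)+\Big(S_n\sum_{t\le n}a_t^2\Big)^{1/2}.
\]
Hence $S_n=o(r_n)$. This also holds when $S_n$ is bounded.
\end{proof}

\section{Appendix: Counterexamples}
\label{sec:counter}

The first two constructions use the alphabet $\{0,1,*\}$ and the following device. To \emph{whisper} a bit $c$ at level $j$, repeat this step until it stops: with probability $2^{-j}$ output $c$ and stop, and otherwise output $*$. A whisper delivers $c$ with certainty, although the forecast ``$*$'' has error only $2^{-j}$ at each step.

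\begin{proof}[Proof of Theorem~\ref{thm:noprior}]
For a sequence $L=(L_1,L_2,\ldots)$ of positive integers, define $\mu^L$ as follows. The process runs through epochs $j=1,2,\ldots$, and epoch $j$ consists of rounds $k=1,\ldots,L_j$. Round $k$ outputs a word of $k$ bits, and then whispers one bit at level $j$.
\begin{itemize}
\item If $k<L_j$, the word consists of fair bits and the whispered bit is $0$.
\item If $k=L_j$, then with probability $4^{-j}$ the word is \emph{planted}, meaning that it is set to all ones. Otherwise it consists of fair bits. The whispered bit is $1$.
\end{itemize}
The history determines the current epoch, round and position. Let $\lambda$ be the uniform measure on $\OO$, let $\nu^L:=(\mu^L+\lambda)/2$, and let $C$ be the set of all $\nu^L$. The map $L\mapsto\nu^L$ is continuous and injective. So $C$ is Borel, and priors on $C$ correspond to priors on $L$. By Lemma~\ref{lmm:merging}, the forecasts of $\nu^L$ approach those of $\mu^L$ almost surely under $\mu^L$, and those of $\lambda$ almost surely under $\lambda$.

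\emph{The class is learnable.} Let $F$ forecast a fair bit during words and $*$ during whispers. Under $\mu^L$, it has a non-zero error in a word only in the last round of an epoch, while the word so far consists of ones. After $i$ ones, the conditional probability that the word is planted is at most $2^i4^{-j}$. So all errors in epoch $j$ are at most $2^{-j}$, unless its last word begins with $j$ ones. That event has probability at most $2^{-j}+4^{-j}$. By the Borel--Cantelli lemma, $F$ learns every $\mu^L$. By Corollary~\ref{crl:complete}, some forecaster learns every $\mu^L$ and also $\lambda$. This forecaster learns $C$.

\emph{No prior learns it.} Let $\Pi$ be a prior on $L$, and let $Q:=\int\mu^L\,d\Pi$. The corresponding mixture on $C$ is $P=(Q+\lambda)/2$. It suffices to find $L$ such that, $\mu^L$-almost surely, the forecasts of $P$ do not approach those of $\mu^L$.

If some finite sequence $(L_1,\ldots,L_j)$ has prior probability zero, take any $L$ extending it. After epoch $j$ the history is $Q$-null, so $P$ forecasts the uniform distribution forever and fails. Assume therefore that all finite sequences have positive probability.

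Suppose $L_1,\ldots,L_{j-1}$ have been chosen. Let $h_k$ be the prior probability of $L_j=k$, given these values and $L_j\ge k$. We have $0<h_k<1$ and $\prod_k(1-h_k)=0$, so
\[
\sum_kh_k=\infty.
\]
A history ending at the start of round $k$ of this epoch has the same likelihood under all the parameters compatible with it. Hence, under $Q$, the next word is planted with conditional probability $q_k:=4^{-j}h_k$, and is otherwise fair.

Put $i_k:=\lceil\log_2(1/q_k)\rceil$, and call $k$ \emph{usable} if $i_k<k$. Suppose a usable round begins with $i_k$ ones. The $Q$-probability that the word is planted is then at least $1/2$, so $Q$ gives the next symbol $0$ probability at most $1/4$. Since $\lambda$ gives it $1/3$, $P$ gives it at most $1/3$. If $L_j>k$, its probability under $\mu^L$ is $1/2$.

Under $\mu^L$, these events are independent over the usable rounds $k<L_j$, and have probabilities $2^{-i_k}\ge q_k/2$. An unusable $k$ has $q_k<2^{1-k}$, so the sum of $q_k$ over usable $k$ diverges. We can therefore choose $L_j$ so large that one of the events occurs with probability at least $1-2^{-j}$. For the resulting $L$, almost surely the forecasts of $P$ and $\mu^L$ differ by at least $1/6$ at some time in all but finitely many epochs.
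\end{proof}

In the next construction, the environment gives a hint of random strength about a secret. For any prior, the hint almost always either identifies the secret or leaves it highly uncertain. The Bayesian forecast satisfies the model in both cases.

\begin{proof}[Proof of Theorem~\ref{thm:irreducible}]
For $k\ge1$ put $\eta_k:=4^{-k}$, and put $t_{kr}:=(\eta_k^3/4)^r$ for $1\le r\le4^k$. Choose $m_k$ such that $m_kt_{kr}\ge2^k$ for all these $r$, and let $S_k:=\{1,\ldots,m_k\}$. For $z\in\prod_kS_k$, consider a process whose stage $k$ is as follows.
\begin{itemize}
\item Draw $r$ uniformly. Draw a set $W\subseteq S_k$ that contains $z_k$, and contains each other element independently with probability $t_{kr}$.
\item Whisper, at level $k$, each bit of a fixed-length binary code for $(r,W)$.
\item Output bits $b_1,\ldots,b_{m_k}$, where $b_s=0$ for $s\ne z_k$. The bit $b_{z_k}$ is unconstrained.
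\end{itemize}
Let $M^z(y)$ consist of the measures on $y\OO$ whose law for the next observation is allowed by this description. If $y$ is impossible, impose no constraint. Let $\Theta$ consist of all instances of all the $M^z$. Each $M^z(y)$ depends on finitely many coordinates of $z$, so $\Theta$ is compact.

\emph{Every prior is consistent.} Fix a prior and a stage $k$, and write $\eta:=\eta_k$. During the whispers, the error is at most $2^{-k}=\sqrt\eta$. At the bit $b_{z_k}$ it is zero. At any other bit $b_s$, it is at most the current posterior probability that $z_k=s$.

Let $w$ be the posterior law of $z_k$ at the start of the stage. After the whispers, the posterior is $\pi(s)=w(s)/w(W)$ for $s\in W$, and zero elsewhere. We claim that
\begin{equation}
\label{eqn:polar}
\PP\left[\eta<\pi(z_k)<1-\eta\right]\le2\eta.
\end{equation}
Condition on the earlier stages, on $z_k$ and on $r$. The event in \eqref{eqn:polar} implies $\eta<Y<1/\eta$, where
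\[
Y:=\sum_{s\in W\setminus\{z_k\}}\min\left(w(s)/w(z_k),\,1\right).
\]
The mean $\kappa_r$ of $Y$ is proportional to $t_{kr}$, and its variance is at most $\kappa_r$. If $\kappa_r\le\eta^2$, the event has probability at most $\eta$ by Markov's inequality. If $\kappa_r\ge4/\eta$, the same bound follows from Chebyshev's inequality. At most one $r$ lies in neither case, and it is drawn with probability $\eta$. This proves \eqref{eqn:polar}.

If some $s^*$ has $\pi(s^*)\ge1-\eta$, let $D:=S_k\setminus\{s^*\}$. Otherwise let $D:=\{s:\pi(s)>\eta\}$. By \eqref{eqn:polar}, $\PP[z_k\in D]\le3\eta$. Let $p_s$ be the probability, given the history up to the end of the whispers, that $b_1=\cdots=b_{s-1}=0$. We exclude three events:
\begin{itemize}
\item The event $z_k\in D$.
\item The posterior probability of $z_k\in D$ reaches $\sqrt\eta$ while the bits $b_s$ are being output. By Doob's maximal inequality, this has probability at most $3\sqrt\eta$.
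\item For some $s$ with $p_s<\sqrt\eta$, we have $b_1=\cdots=b_{s-1}=0$. Considering the least such $s$ shows that this has probability at most $\sqrt\eta$.
\end{itemize}
Suppose none of them occurs, and consider a bit $b_s$ with $s\ne z_k$. If $s\in D$, the posterior probability of $z_k=s$ is below $\sqrt\eta$. If $s\notin D$, there is no $s^*$, and so $\pi(s)\le\eta$. The posterior probability of $z_k=s$ is then zero if a $1$ has appeared among the earlier bits $b_i$, and at most $\eta/p_s\le\sqrt\eta$ otherwise.

So all errors in stage $k$ are at most $2^{-k}$, except with probability $7\cdot2^{-k}$. By the Borel--Cantelli lemma the prior is consistent. By Theorem~\ref{thm:main}, $\Theta$ is stably learnable.

\emph{No countable collection suffices.} Let $\mathcal{H}$ be a countable collection of models, and let $F$ learn all their instances (Example~\ref{exm:countable}). For $H\in\mathcal{H}$, let $a_H(y)$ be the error at $y$, relative to $H$, of the forecast ``the next symbol is $1$.''

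Let $\mu^z$ be the environment of $M^z$ in which $b_{z_k}=1$ in every stage. Draw the $z_k$ independently and uniformly, and draw $x\sim\mu^z$. Let $\mathcal{G}_k$ be generated by the history up to the end of the whispers of stage $k$, and let $y_{k,s}$ be that history followed by $s-1$ zeros. Given $\mathcal{G}_k$, the secret $z_k$ is uniform on $W$. Let $z_k^-$ be its predecessor in $W$. It fails to exist with probability $\E[1/|W|]\le2^{-k}$, so almost surely it exists for all large $k$.

Since the predecessor map is injective, for every $H$ and $\gamma>0$ we have
\[
\PP\left[z_k^-\text{ exists and }a_H(y_{k,z_k^-})>\gamma\mid\mathcal{G}_k\right]\le\PP\left[a_H(y_{k,z_k})>\gamma\mid\mathcal{G}_k\right].
\]
Both events belong to $\mathcal{G}_{k+1}$. By Theorem~\ref{fct:mart}.iii, almost surely, for all $H\in\mathcal{H}$,
\begin{equation}
\label{eqn:shift}
a_H(y_{k,z_k})\to0\quad\Longrightarrow\quad a_H(y_{k,z_k^-})\to0.
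\end{equation}
Fix $z$ for which these properties hold $\mu^z$-almost surely. Choose a compact set $X$ with $\mu^z(X)>0$, consisting of sequences in the support of $\mu^z$ that complete all stages and have these properties. Let $F'$ forecast ``the next symbol is $1$'' at each history $y_{k,z_k^-}$ of each $x\in X$, and agree with $F$ elsewhere. On $X$, its error relative to $M^z$ equals $1$ infinitely often. So $F'$ does not learn $\Theta$.

Now let $\nu$ satisfy $H\in\mathcal{H}$. Since $X$ is closed, $F'$ eventually agrees with $F$ along every $x\notin X$. For $\nu$-almost every $x\in X$, we have $\nu_{x_{:n}}(X)\to1$ by Theorem~\ref{fct:mart}.ii. Every element of $X$ that extends $y_{k,z_k}$ continues with $1$. Since $\nu$ satisfies $H$, it follows that $a_H(y_{k,z_k})\to0$. By \eqref{eqn:shift}, the errors of $F'$ at the modified histories tend to zero. So $F'$ learns $(H,\nu)$.
\end{proof}

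\begin{proof}[Proof of Theorem~\ref{thm:wild}]
There is a closed set $D\subseteq\{0,1\}^\Nats\times\{0,1\}^\Nats\times\Nats^\Nats$ such that $a\in A$ if and only if
\[
S_a:=\{z:\exists u\ (a,z,u)\in D\}\ne\{0,1\}^\Nats.
\]
Consider a non-empty compact subset $R$ of the section $D_a$, and let $R'\subseteq S_a$ be its projection. Consider also a sequence $v\in\Nats^\Nats$ with $v_n\to\infty$. If $v_n\le n+1$, let $B_n\subseteq\Ob_n$ be the set of strings whose first $v_n$ bits agree with some element of $R'$. Otherwise let $B_n:=\varnothing$. When $B_n\ne\Ob_n$ for all $n$, let $M^{R,v}$ be the model asserting at each time $n$ that $x_n\notin B_n$. Let $\Xi_a$ consist of all instances of these models. The admissible triples $(a,R,v)$ form a Borel set, and the model is a Borel function of them, so $\Xi$ is analytic.

Suppose there is $z\notin S_a$. Forecast at each time $n$ that $x_n$ is the first $n+1$ bits of $z$. For any $R$ and $v$, the closed set $R'$ omits $z$, so this string lies outside $B_n$ for all large $n$. Thus $\Xi_a$ is learnable.

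Suppose instead that $S_a=\{0,1\}^\Nats$, and let $F$ be any forecaster. Define $x$ recursively. Let $p_n$ be the law of the next observation under $F(x_{:n})$. Choose a bit $c_n$ such that the strings beginning with $c_n$ have $p_n$-probability at least $1/2$, and let $x_n$ begin with $1-c_n$.

Regard $p_n$ as a measure on $\{0,1\}^\Nats$ by padding strings with zeros. Pass to a subsequence along which $c_n=c$ is constant and $p_n$ converges to some $p$. The sequences beginning with $c$ have $p$-measure at least $1/2$. By Theorem~\ref{fct:dst}.iii and Lusin's theorem, there is a compact $R\subseteq D_a$ whose projection $R'$ consists of such sequences and has $p(R')>1/4$.

For $l\ge1$, let $V_l$ be the clopen set of sequences sharing their first $l$ bits with an element of $R'$. Choose $n_1<n_2<\cdots$ in the subsequence with $n_l\ge l$ and $p_{n_l}(V_l)>1/4$. Put $v_{n_l}:=l$, and $v_n:=n+2$ for all other $n$. Then $x_n\notin B_n$ for every $n$, so the point mass at $x$ satisfies $M^{R,v}$. However, the error of $F$ exceeds $1/4$ at each time $n_l$. So $F$ does not learn $\Xi_a$.
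\end{proof}

\section{Appendix: Standard Facts}
\label{sec:facts}

The following can be found in \cite{Durrett}. Part i goes back to \cite{BD}, and parts ii and iii are due to L\'evy.

\begin{fact}
\label{fct:mart}
Let $\{\mathcal{F}_n\}$ be a filtration of a probability space. The following hold almost surely.
\begin{enumerate}[i.]
\item If random variables $a_n\in[0,1]$ tend to $0$ almost surely, then $\E[a_n\mid\mathcal{F}_n]\to0$.
\item If $A\in\sigma(\bigcup_n\mathcal{F}_n)$, then $\PP[A\mid\mathcal{F}_n]$ tends to the indicator of $A$.
\item Events $A_n\in\mathcal{F}_{n+1}$ occur infinitely often if and only if $\sum_n\PP[A_n\mid\mathcal{F}_n]=\infty$.
\item A martingale with bounded increments and predictable quadratic variation $V_n$ converges if $V_n$ is bounded, and is $o(V_n)$ otherwise.
\end{enumerate}
\end{fact}

The following can be found in \cite{Kechris}. Part iii is the Jankov--von Neumann theorem, and part iv follows from the Kond\^o--Tugu\'e theorem.

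\begin{fact}
\label{fct:dst}
Let $X$ and $Y$ be Polish spaces, and let $D\subseteq X\times Y$ be analytic.
\begin{enumerate}[i.]
\item $\PM(X)$ is Polish, and the finitely supported measures are dense in it.
\item An analytic subset of $X$ is universally measurable. If uncountable, it contains a non-empty perfect set.
\item There is a universally measurable function $u$, defined on the projection of $D$ to $X$, with $(x,u(x))\in D$.
\item The set $\{(x,p)\in X\times\PM(Y):p(D_x)=1\}$ is analytic.
\end{enumerate}
\end{fact}

\section{Appendix: Examples of Learnable Classes}
\label{sec:examples}

\begin{proof}[Proof of Example~\ref{exm:information}]
Fix a prior. The conditional law of $x$ given $M$ satisfies $M$, because the sets $M(y)$ are closed and convex. By Pinsker's inequality and the chain rule, $\E[\sum_{t<n}e_t^2]$ is at most half the mutual information between $M$ and $x_{:n}$. Hence $\sum_k2^{-k\beta}\sum_{t<2^{k+1}}e_t^2$ has finite expectation, and its terms tend to zero almost surely. So the prior is consistent at the stated rate.
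\end{proof}

\begin{proof}[Proof of Example~\ref{exm:ergodic}]
Fix a prior, and extend $x$ to a two-sided stationary process. By the ergodic theorem, $\mu$ is almost surely a function of $(x_n)_{n<0}$. So the conditional law of $x_0$ given this past is the same under $\mu$ and under $P^\Pi$. Let $g_n$ be the distance between the two conditional laws of $x_0$ given only the last $n$ observations. By martingale convergence, $g_n\to0$ almost surely. The error $e_n$ is $g_n$ evaluated after $n$ shifts. Applying the ergodic theorem to $\sup_{n\ge m}g_n^2$, we see that $\limsup_n\frac1n\sum_{t<n}e_t^2$ has expectation at most $\E[\sup_{n\ge m}g_n^2]$. This tends to zero as $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Example~\ref{exm:bits}]
If $Z$ is countable, Example~\ref{exm:countable} applies. Otherwise $Z$ contains a perfect set. Draw $z$ from that set by tossing a fair coin at each branching, and let $x=z$. The Bayesian forecast has error $1/2$ at every branching where $z_n=1$, so this prior is not pointwise consistent.

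Packing dimension zero means that, for every $\eps>0$, $Z$ is a countable union of sets that each have at most $e^{\eps n}$ prefixes of length $n$ for all large $n$. Take a finitely supported prior on the instances coming from one such set, with mixture $P$. For a prefix $u$ of $z$ of length $n$, let $w_u>0$ be its prior probability and $Q^u$ the conditional law of $x$. For $t<n$ we have $e_t\le\delta_t$, where $\delta_t$ is the distance between the forecasts of $P$ and $Q^u$.

The Hellinger affinity $\rho_t$ between their laws for $x_t$ is at most $\exp(-\delta_t^2/2)$. Under $Q^u$, the variable $\sqrt{P(x_{:n})/Q^u(x_{:n})}\big/\prod_{t<n}\rho_t$ has mean $1$. Since $P\ge w_uQ^u$, averaging over $u$ gives, for large $n$,
\[
\E\Big[\exp\Big(\tfrac12\sum_{t<n}e_t^2\Big)\Big]\le\sum_u\sqrt{w_u}\le e^{\eps n/2}.
\]
So $\sum_{t<n}e_t^2>2\eps n$ has probability at most $e^{-\eps n/2}$. This bound is summable and independent of the prior, so the piece is $\sqrt{2\eps}$-tame. Hence condition iii holds.

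Conversely, suppose the class is stably learnable on average. Take any prior on $Z$, let $x=z$, and let $p_n$ be the Bayesian probability of $x_n=1$. Consistency says that $\sum_{t<n}x_t(1-p_t)^2=o(n)$. By Theorem~\ref{fct:mart}.iv, $\sum_{t<n}p_t(1-p_t)^2=o(n)$. The Cauchy--Schwarz inequality then gives $\sum_{t<n}p_t(1-p_t)=o(n)$, and a second use of Theorem~\ref{fct:mart}.iv gives $\sum_{t<n}(x_t-p_t)^2=o(n)$.

So every prior on the point masses at elements of $Z$ is consistent. By Corollary~\ref{crl:complete}, one forecaster learns them all on average. Rounding its forecasts gives a predictor that makes $o(n)$ mistakes on each $z\in Z$. Fix $\gamma<1/2$. For each $m$, consider the sequences on which it makes at most $\gamma n$ mistakes by time $n$, for all $n\ge m$. These sets cover $Z$, and for large $n$ each has at most $\sum_{i\le\gamma n}\binom ni$ prefixes of length $n$. Letting $\gamma\to0$ shows that $Z$ has packing dimension zero.
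\end{proof}

\end{document}
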